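# On the Worst-Case Dependence of an Augmented Lagrangian SQP Method on the Number of Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schittkowski's sequential quadratic programming method uses one penalty parameter for each constraint, and the update of these parameters contains the number $m$ of constraints as a factor. We determine how the worst-case number of iterations grows with $m$. The accuracy is fixed and the dimension is unrestricted. The individual problem functions, their gradients and the Lipschitz constants of these, the search directions, the $\ell_1$-norms of the multipliers, and the Hessian approximations and their inverses are assumed to be bounded independently of $m$. The relaxation variable is assumed to stay away from one.

The worst case is then of order exactly $m^{7/3}\log m$, and of order exactly $m^2\log m$ for equality constraints. With one common penalty parameter, the orders are $m^{2/3}$ and $m^{1/2}$. The lower bounds for inequalities use convex quadratic data and specially chosen matrices. Those for equalities use nonconvex problems and the identity matrix. Finally, a maximum norm variant of the line search function is shown to give a bound independent of $m$.

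## 1. Introduction

We are concerned with the problem

$$
\begin{aligned}
&\text{minimize} && f(x)\\
&x\in\mathbb R^n: && g_j(x)=0,\quad j=1,\dots,m_e,\\
& && g_j(x)\ge 0,\quad j=m_e+1,\dots,m,
\end{aligned}\tag{1}
$$

where all functions have Lipschitz continuous gradients and $m$ is large. The sequential quadratic programming (SQP) method of Schittkowski [11], which underlies the code NLPQL [12], searches along a line in the variables and multipliers to reduce an augmented Lagrangian. Its predecessor [10] had a single penalty parameter. For the sake of robustness, [11] introduced one parameter per constraint, together with an update that is proportional to $m$. Descendants of the method have been applied to problems with more than $10^8$ constraints [13].

It is therefore natural to ask what happens to the number of iterations when $m$ grows and all other bounds on the problem stay the same. We fix the accuracy, leave $n$ unrestricted, and require the bounds of Assumption (3.2) to hold uniformly in $m$. The results are as follows.

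1. The worst-case number of iterations has these exact orders:

   | | equality constraints | general constraints |
   |---|---|---|
   | individual parameters, as in [11] | $m^2\log m$ | $m^{7/3}\log m$ |
   | one common parameter | $m^{1/2}$ | $m^{2/3}$ |

2. The upper bounds cover the relaxed subproblem, the reuse of old gradients, and the initial decrease of the penalty parameters proposed in [11].

3. The orders for equalities are attained on nonconvex problems with $B_k=I$. The orders for general constraints are attained on convex quadratically constrained quadratic programs, with suitably chosen, uniformly well-conditioned matrices $B_k$. In all examples the constraint gradients are linearly independent everywhere.

4. The dependence on $m$ is caused by the line search. If the weighted sum of squares in the augmented Lagrangian is replaced by a squared maximum norm, the same subproblems lead to a bound independent of $m$ and $n$. Unit steps are still accepted eventually, under the local convergence and Hessian approximation hypotheses of Theorem (6.2).

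The convergence results for this type of line search in [10, 11] and in Gill, Murray, Saunders and Wright [5] are asymptotic. Iteration bounds in terms of the accuracy are known for SQP methods governed by non-differentiable penalty functions, cf. Facchinei et al. [3] and Curtis, O'Neill and Robinson [2]. Work on very many constraints, e.g. [13] and Zhou and Tits [14], aims at reducing the cost of one iteration. It is a familiar fact that a large quadratic penalty enforces short steps along curved constraints, and this is one ingredient of our examples. We know of no earlier sharp estimate of the dependence on $m$ for the method of [11].

Sections 2 and 3 describe the method and the assumptions. Upper and lower bounds are proved in Sections 4 and 5. Section 6 treats the modified line search function, and Section 7 discusses the limits of the results.

## 2. Basic concepts

Let $L(x,u)=f(x)-u^Tg(x)$, and let $\|\cdot\|$ be the Euclidean norm. The iteration index is omitted whenever only one iteration is considered.

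Let $x$ be an iterate and $v$ a multiplier estimate with $v_j\ge0$ for $j>m_e$. For a tolerance $\eta>0$, put

$$K^*=\{j>m_e:\ g_j(x)>\eta,\ v_j=0\},\qquad J^*=\{1,\dots,m\}\setminus K^*.$$

The subproblem of [11] is

$$
\begin{aligned}
&\text{minimize} && \tfrac12 d^TBd+\nabla f(x)^Td+\tfrac12\rho\delta^2\\
&d\in\mathbb R^n,\ \delta\in[0,1]: && \nabla g_j(x)^Td+(1-\delta)g_j(x)\ \{=,\ge\}\ 0,\quad j\in J^*,\\
& && \nabla g_j(x_{k(j)})^Td+g_j(x)\ge0,\quad j\in K^*,
\end{aligned}\tag{2}
$$

where $\rho>0$ and $x_{k(j)}$ is the last iterate at which $\nabla g_j$ was evaluated. Denote its solution by $(d,\delta)$ and its multiplier by $u$, and put

$$\theta=1-\delta,\qquad q=d^TBd,\qquad w_j=\nabla g_j(x)^Td+\theta g_j(x)\quad(j\in J^*).$$

We set $w_j=0$ for $j\in K^*$. Then $w\ge0$, and $w_j=0$ for equality constraints. Define

$$\mathcal C(x)=\{c\in\mathbb R^m:\ c_j=g_j(x)\text{ for }j\le m_e,\ \ c_j\le g_j(x)\text{ for }j>m_e\}.$$

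Multiplying the stationarity condition of (2) by $d$ and using complementarity, we get

$$-\nabla f(x)^Td=q+\theta\sum_{j\in J^*}u_jg_j(x)+\sum_{j\in K^*}u_jg_j(x)\ \ge\ q+\theta u^Tc\quad\text{for all }c\in\mathcal C(x).\tag{3}$$

The line search function of [11] can be written as

$$\phi_r(x,v)=\min_{c\in\mathcal C(x)}\Big\{f(x)-v^Tc+\tfrac12\sum_j r_jc_j^2\Big\}.\tag{4}$$

Until Section 6, $c$ denotes the minimizer, so that $c_j=\min(g_j(x),v_j/r_j)$ for $j>m_e$. Put

$$\lambda_j=v_j-r_jc_j,\qquad E=\sum_j r_jc_j^2.$$

For inequalities, $\lambda_j=(v_j-r_jg_j(x))_+$. In all cases $|c_j|\le|g_j(x)|$, and $\lambda_j\ne0$ implies $j\in J^*$ and $c_j=g_j(x)$. The function $\phi_r$ is continuously differentiable, with

$$\nabla_x\phi_r=\nabla f-\sum_j\lambda_j\nabla g_j,\qquad\nabla_v\phi_r=-c.\tag{5}$$

We compare two penalty updates for $k=1,2,\dots$, both started with $r_j^{(0)}=1$. The *individual rule* is that of [11, (12) and (16)]:

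$$r_j^{(k)}=\max\Bigg(\min\Big(r_j^{(k-1)},\,k\sqrt{r_j^{(k-1)}}\Big),\ \frac{2m\,(u_j^{(k)}-v_j^{(k)})^2}{\theta_kq_k}\Bigg).\tag{I}$$

Counting from $k=1$ prevents a vanishing parameter in the first iteration. The *common rule* is a simple representative of the single-parameter updates of [5, 10]:

$$r_j^{(k)}=\max\Big(r_j^{(k-1)},\ \frac{2\|u_k-v_k\|^2}{\theta_kq_k}\Big).\tag{C}$$

Both rules guarantee

$$r_j\ge1\ \text{ for all }j,\qquad\sum_j\frac{(u_j-v_j)^2}{r_j}\le\tfrac12\theta q.\tag{6}$$

## 3. The algorithm

Fix constants

$$\eta>0,\quad 0<\varepsilon<\tfrac12,\quad0<\mu<\tfrac12,\quad0<\beta\le\bar\beta<1,\quad0<\bar\delta<1.\tag{7}$$

**(3.1) Algorithm:** Choose $x_1$ and let $v_1=0$. For $k=1,2,\dots$:

1) Choose a symmetric positive-definite matrix $B_k$. Solve (2) with $\delta=0$ if this is feasible, and with variable $\delta$ otherwise. Stop if $\|d_k\|\le\varepsilon$.

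2) Compute $r^{(k)}$ by (I) or (C).

3) Put $\varphi_k(\alpha)=\phi_{r^{(k)}}(x_k+\alpha d_k,\,v_k+\alpha(u_k-v_k))$ and $D_k=-\varphi_k'(0)$. Starting from $\alpha=1$, multiply $\alpha$ by factors in $[\beta,\bar\beta]$ until

$$\varphi_k(\alpha)\le\varphi_k(0)-\mu\alpha D_k.\tag{8}$$

4) With the accepted value $\alpha_k$, let $x_{k+1}=x_k+\alpha_kd_k$ and $v_{k+1}=v_k+\alpha_k(u_k-v_k)$.

Trying $\delta=0$ first is an option described in [11, Section 3], and we need it only for the lower bounds. All results hold for any way of choosing the factors in Step 3). This includes the safeguarded quadratic interpolation of [11], by Lemma (4.4) of that paper. The algorithm in [11] also contains a loop for the case $D_k\le0$. Lemma (4.1) below shows that this loop is never entered under the following assumption.

**(3.2) Assumption:** There is a constant $M\ge1$ such that in each iteration

(i) each of $f,g_1,\dots,g_m$ is bounded in absolute value by $M$ on the segment $[x_k,x_k+d_k]$, and its gradient is bounded by $M$ and Lipschitz continuous with constant $M$ on this segment,

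(ii) the eigenvalues of $B_k$ lie in $[1/M,M]$,

(iii) $\|d_k\|\le M$, $\|u_k\|_1\le M$ and $\delta_k\le\bar\delta$.

It follows that $\|v_k\|_1\le M$. The $\ell_1$-norm is appropriate because it does not change when a constraint is repeated and its multiplier is shared among the copies. As in the convergence theory of [11], the bound on $\delta_k$ excludes the substitute direction [11, (18)]. No bound on $\|x_k\|$ is imposed.

The stopping test has a meaning independent of $m$. If $\|d\|\le\varepsilon\le\eta/M$, then no row in $K^*$ is active in (2). Hence $\|\nabla_xL(x,u)\|$, the largest constraint violation and $\sum_j|u_jg_j(x)|$ are all at most $M^2\varepsilon/(1-\bar\delta)$.

Let $N_I(m)$ and $N_C(m)$ be the suprema of the number of line searches under the rules (I) and (C). The suprema are taken over all $n$, all problems with $m$ constraints, and all initial parts of runs that satisfy (3.2). Define $N_I^=(m)$ and $N_C^=(m)$ in the same way for $m_e=m$. We write $a\lesssim b$ if $a\le Cb$ with a constant $C$ that depends only on $M$ and the constants (7).

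## 4. Upper bounds

Throughout this section, (3.2) and (6) hold, $\|d\|>\varepsilon$, and $R$ is an upper bound for $\sum_jr_j$. Put $\Psi=\phi_r(x,v)+1+M+M^2$. Since $|f|\le M$ and $|v^Tc|\le M^2$, we have

$$1+\tfrac12E\le\Psi\lesssim1+E\lesssim R,\qquad\|\lambda\|_1\le M+\sqrt{RE}\lesssim\sqrt{R\Psi}.\tag{9}$$

We first sharpen the descent estimate [11, Theorem (4.2)]. The lower bound on $\rho$ assumed there is not needed.

**(4.1) Lemma:** *Let $W=\sum_j\lambda_jw_j$. Then $W\ge0$ and*

$$D\ge\tfrac14(q+\theta E)+W.$$

*In particular, $D\gtrsim\Psi+W$.*

**Proof:** Each term of $W$ is nonnegative. By the properties of $\lambda$,

$$\sum_j\lambda_j\nabla g_j(x)^Td=W-\theta\lambda^Tc=W-\theta v^Tc+\theta E.$$

Together with (3) and (5), this gives

$$D\ge q+(1+\theta)(u-v)^Tc+\theta E+W.$$

By (6) and the Cauchy–Schwarz inequality, $2|(u-v)^Tc|\le\sqrt{2q\theta E}\le(q+\theta E)/\sqrt2$. This proves the first estimate. The second follows from $q\ge\varepsilon^2/M$ and (9). ∎

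A step can be short for two reasons. The constraints may be curved, or some $\lambda_j$ may reach zero, after which it no longer contributes to the slope of $\varphi$. We measure these two effects by

$$\omega(t)=t\sqrt{R\Psi}+Rt^2,\qquad\kappa_j(t)=\begin{cases}\min(\lambda_j,\ t\,r_jw_j),&j>m_e,\\0,&j\le m_e.\end{cases}$$

Let $\lambda(t)$ and $c(t)$ be the values of $\lambda$ and $c$ at $(x+td,\,v+t(u-v))$.

**(4.2) Lemma:** *Let $t_0=\min(1,\eta/(M+M^2))$.*

*a) For $0\le t\le t_0$ we have $\|\lambda(t)-\lambda+\kappa(t)\|_1\lesssim\omega(t)$.*

*b) If the accepted steplength satisfies $\alpha<\beta t_0$, then $\Psi\lesssim\|\kappa(\alpha)\|_1+\omega(\alpha)$.*

**Proof:** a) For $j\in K^*$ we have $g_j(x+td)\ge\eta-tM^2\ge tM\ge tu_j$. Since $r_j\ge1$, it follows that $\lambda_j(t)=\lambda_j=\kappa_j(t)=0$.

For $j\in J^*$, write $g_j(x+td)=(1-\theta t)g_j(x)+tw_j+e_j$, where $|e_j|\le M^3t^2/2$. The quantity $\pi_j(t)=v_j+t(u_j-v_j)-r_jg_j(x+td)$ then satisfies

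$$\pi_j(t)=(1-\theta t)\pi_j(0)-t\,r_jw_j+t(u_j-\delta v_j)-r_je_j.$$

For an equality, $\lambda_j(t)=\pi_j(t)$ and $w_j=0$. For an inequality, $\lambda_j(t)=\pi_j(t)_+$, and $\big((1-\theta t)\pi_j(0)-tr_jw_j\big)_+$ differs by at most $t\lambda_j$ from $(\pi_j(0)-tr_jw_j)_+=\lambda_j-\kappa_j(t)$. In both cases

$$|\lambda_j(t)-\lambda_j+\kappa_j(t)|\le t(|\lambda_j|+|u_j|+|v_j|)+r_j|e_j|.$$

Sum over $j$ and use (9).

b) A trial value $\alpha'\le\alpha/\beta<t_0$ was rejected. By the mean value theorem, there is a $t\in(0,\alpha')$ with $\varphi'(t)-\varphi'(0)>(1-\mu)D\gtrsim\Psi$. On the other hand, (5), (3.2) and $\|c(t)-c\|_\infty\lesssim t$ give

$$\varphi'(t)-\varphi'(0)\lesssim t+t\|\lambda\|_1+\|\lambda(t)-\lambda\|_1\lesssim\|\kappa(t)\|_1+\omega(t).$$

Finally, $\kappa(t)\le\kappa(\alpha)/\beta$ and $\omega(t)\le\omega(\alpha)/\beta^2$. ∎

The next theorem applies to every nondecreasing penalty rule that satisfies (6).

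**(4.3) Theorem:** *Consider $N$ consecutive iterations, numbered $1,\dots,N$, which satisfy (3.2), (6) and $\|d_k\|>\varepsilon$. Assume $r^{(1)}\le\dots\le r^{(N)}$, and put*

$$R=\sum_jr_j^{(N)},\qquad\nu_k=\max_j\log\frac{r_j^{(k+1)}}{r_j^{(k)}},\qquad V=\sum_{k<N}\nu_k.$$

*Then $N\lesssim R^{2/3}(1+V)$. If $m_e=m$, then $N\lesssim R^{1/2}(1+V)$.*

**Proof:** Set $r^{(N+1)}=r^{(N)}$. Let $\Psi_k$ and $\lambda^{(k)}$ belong to $(x_k,v_k,r^{(k)})$, and let $\Psi_k^+$ belong to $(x_{k+1},v_{k+1},r^{(k)})$. From (4) and (9) we obtain

$$\Psi_k^+\le\Psi_{k+1}\le e^{\nu_k}\Psi_k^+.$$

Define $\tau_k=\log(\Psi_k/\Psi_k^+)+\nu_k$. By (8), $\tau_k\ge\mu\alpha_kD_k/\Psi_k$. With Lemma (4.1), we get

$$\alpha_k\lesssim\tau_k,\qquad\alpha_kW_k\lesssim\tau_k\Psi_k,\qquad|\log(\Psi_{k+1}/\Psi_k)|\le\tau_k.\tag{10}$$

Let $T_k=\tau_k+\dots+\tau_N$. Since $\Psi_N^+\ge1$, we have $T_k\le\log\Psi_k+2V$, so that $\Psi_k^{-1/2}\le\min(1,e^{V-T_k/2})$. Consequently

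$$T_1\lesssim1+\log R+V,\qquad\sum_k\tau_k\Psi_k^{-1/2}\le\int_0^\infty\min(1,e^{V-T/2})\,dT=2V+2.\tag{11}$$

Suppose first that $m_e=m$. Then $\kappa=0$, and Lemma (4.2b) gives $\alpha_k\gtrsim\sqrt{\Psi_k/R}$ if $\alpha_k<\beta t_0$. For longer steps the same bound follows from $\Psi_k\lesssim R$. Thus $1\lesssim\sqrt R\,\tau_k\Psi_k^{-1/2}$, and (11) proves the assertion.

In the general case, let $\bar\tau=\tau^*R^{-1/3}$. Here the constant $\tau^*\in(0,1]$ is so small that $\tau_k\le\tau^*$ implies $\alpha_k<\beta t_0$. We claim that

$$\tau_a+\dots+\tau_b\le\bar\tau\quad\text{implies}\quad b-a+1\lesssim R^{1/3}\Psi_a^{-1/2}.\tag{12}$$

By (10), the values $\Psi_a,\dots,\Psi_{b+1}$ lie within a factor $e$ of $\Psi_a$. For $a\le k\le b$, let $\kappa^{(k)}$ be the vector $\kappa(\alpha_k)$ of iteration $k$, and define $\xi^{(k)}$ by

$$\lambda^{(k+1)}=\lambda^{(k)}-\kappa^{(k)}+\xi^{(k)}.$$

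Raising $r_j$ to $r_j'$ at a fixed point $(x,v)$ changes $\lambda_j$ by at most $(r_j'-r_j)|c_j|$. The penalty update therefore contributes $\lesssim\nu_k\sqrt{R\Psi_a}$ to $\|\xi^{(k)}\|_1$. With Lemma (4.2a) and (10), we obtain

$$\sum_{k=a}^b\big(\|\xi^{(k)}\|_1+\omega_k(\alpha_k)\big)\lesssim\bar\tau\sqrt{R\Psi_a}+R\bar\tau^2\lesssim R^{1/3}\Psi_a^{1/2}.\tag{13}$$

For $j>m_e$, put $X_j=\sum_{k=a}^b\kappa_j^{(k)}$ and $Z_j=\sum_{k=a}^b|\xi_j^{(k)}|$. Since $\lambda_j^{(k)}\ge0$ and $\lambda_j^{(b+1)}\ge0$,

$$\lambda_j^{(k)}\ge\big(\kappa_j^{(k)}+\dots+\kappa_j^{(b)}-Z_j\big)_+.$$

Comparison with an integral yields

$$\sum_{k=a}^b\lambda_j^{(k)}\kappa_j^{(k)}\ge\int_0^{X_j}(t-Z_j)_+\,dt=\tfrac12(X_j-Z_j)_+^2.$$

Now $\kappa_j^{(k)}\le\alpha_kr_j^{(N)}w_j^{(k)}$, and hence

$$\sum_{j>m_e}\frac{(X_j-Z_j)_+^2}{r_j^{(N)}}\le2\sum_{k=a}^b\alpha_kW_k\lesssim\bar\tau\Psi_a.$$

The Cauchy–Schwarz inequality and (13) give

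$$\sum_{j>m_e}X_j\lesssim\sum_{j>m_e}Z_j+\sqrt{R\bar\tau\Psi_a}\lesssim R^{1/3}\Psi_a^{1/2}.$$

Summing Lemma (4.2b) over $k=a,\dots,b$, we find $(b-a+1)\Psi_a\lesssim R^{1/3}\Psi_a^{1/2}$. This proves (12).

Divide the iterations into consecutive blocks, closing a block as soon as its sum of the $\tau_k$ exceeds $\bar\tau$. There are at most $T_1/\bar\tau$ closed blocks. Apply (12) to a closed block without its last iteration. The number of these iterations is

$$\lesssim R^{1/3}\Psi_a^{-1/2}\lesssim R^{1/3}\,\bar\tau^{-1}\sum_{k\in\text{block}}\tau_k\Psi_k^{-1/2}.$$

A final unclosed block has length $\lesssim R^{1/3}$. By (11),

$$N\lesssim R^{1/3}(1+\log R+V)+R^{2/3}(1+V)\lesssim R^{2/3}(1+V).\qquad∎$$

**(4.4) Corollary:** *For every $M$ and all $m\ge2$,*

$$N_I(m)\lesssim m^{7/3}\log m,\quad N_I^=(m)\lesssim m^2\log m,\quad N_C(m)\lesssim m^{2/3},\quad N_C^=(m)\lesssim m^{1/2}.$$

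**Proof:** Under (I), all parameters lie in $[1,\bar r]$, where $\bar r=8mM^3/((1-\bar\delta)\varepsilon^2)$. They cannot decrease once $k\ge\sqrt{\bar r}$. Apply Theorem (4.3) to these iterations, with $R\le m\bar r$ and $V\le m\log\bar r$. Under (C), we have $R\lesssim m$ and $V\lesssim1$. ∎

## 5. Lower bounds

The examples contain two kinds of constraints. *Brakes* carry a large total penalty $R$ and force the algorithm to take many short steps. *Pumps* undo the resulting progress. When the penalty parameter of a slightly violated pump is raised, the line search function increases, and a step that increases $f$ becomes acceptable. Under (I), each pump can be used a number of times proportional to $\log m$.

Throughout this section, $m$ is sufficiently large and

$$H=28/(1-2\mu).$$

We begin with inequalities. The following lemma, which is just the BFGS formula, allows us to prescribe the solution of a subproblem.

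**(5.1) Lemma:** *Let $K^*=\emptyset$, and let $(d,u)$ satisfy the feasibility, sign and complementarity conditions of (2) with $\delta=0$. Put $b=-\nabla_xL(x,u)$, and suppose $\|d\|,\|b\|\le K$ and $b^Td\ge1/K$. Then $(d,u)$ is a Kuhn–Tucker point of this subproblem for a positive-definite matrix $B$ such that $\|B\|$ and $\|B^{-1}\|$ are bounded in terms of $K$. Moreover, $q=b^Td$.*

**Proof:** The matrix $B=I-dd^T/\|d\|^2+bb^T/b^Td$ satisfies $Bd=b$. Its inverse is $(I-db^T/b^Td)(I-bd^T/b^Td)+dd^T/b^Td$. ∎

Let $G_1,\dots,G_p$ be disjoint subsets of $\{1,\dots,m\}$. Consider the convex problem

$$
\begin{aligned}
&\text{minimize} && \tfrac12s^2\\
&\text{subject to} && y_j+Y_i+y_0-z_0^2\ge0,\quad j\in G_i,\ i=1,\dots,p &&\text{(brakes)},\\
& && y_j-z_j^2\ge0,\quad\text{all other }j &&\text{(pumps)},
\end{aligned}\tag{14}
$$

in the variables $s,y_0,z_0,Y_i,y_j,z_j$. Each constraint has its own variable $y_j$. The constraint gradients are therefore independent, and Kuhn–Tucker points of the subproblems are unique.

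All variables except $s$ start at zero. Components of $d$ that are not mentioned below are zero. The constraints in $G_i$ will always have a common value $\gamma_i$.

**(5.2) Lemma:** *Let $p$ be sufficiently large. Suppose that $s=3$, $v=0$, $g=0$ and $\|z\|_\infty\le1$. Suppose also that $\sum_{j\in G_i}r_j=p^2$ for all $i$, and that this remains true as long as $u=v=0$. Then the matrices can be chosen so that the algorithm performs $\gtrsim p^2$ iterations with $u=0$, which satisfy (3.2) with an absolute constant $M$. Afterwards $\frac32<s\le\frac52$, $\|z\|_\infty\le1$, $|\gamma_i|\le3/(\mu p)$, and all pumps have value zero.*

**Proof:** Put $\gamma_i^-=\max(-\gamma_i,0)$ and $A=24/\mu$. As long as $s>\frac52$, prescribe $u=0$, $d_s=-1$, and one of two kinds of steps.

*Release step.* If $\Lambda=p^2\gamma_l^-\ge A$ for some $l$, take $d_{Y_l}=1-\gamma_l$ and $d_{Y_i}=-\gamma_i$ for $i\ne l$. Along this step,

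$$\gamma_l(\alpha)=(1-\alpha)\gamma_l+\alpha,\qquad\gamma_i(\alpha)=(1-\alpha)\gamma_i\quad(i\ne l).$$

*Curved step.* Otherwise take $d_{Y_i}=-\gamma_i$ for all $i$, $d_{z_0}=\pm1$ with $z_0d_{z_0}\le0$, and $d_{y_0}=2z_0d_{z_0}$. Then $|z_0|\le1$ is preserved, and

$$\gamma_i(\alpha)=(1-\alpha)\gamma_i-\alpha^2\quad\text{for all }i.$$

The line search function equals $\frac12s^2+\frac12E$, where $E=p^2\sum_i(\gamma_i^-)^2$. It decreases from the value $\frac92$, so that

$$E\le9,\qquad\gamma_i\ge-3/p,\qquad\Gamma:=\sum_i\gamma_i\ge-3/\sqrt p.\tag{15}$$

In a release step, $D=s+E+\Lambda$. The objective and the groups $i\ne l$ can lower $\varphi$ by at most $\alpha(s+E)\le12\alpha$. Group $l$ can lower it by at most $\Lambda^2/(2p^2)$. Thus (8) implies $\mu\alpha\Lambda\le12\alpha+\Lambda^2/(2p^2)$. Since $\Lambda\ge A$,

$$\alpha\le\frac{\Lambda}{\mu p^2}\le\frac3{\mu p}.\tag{16}$$

By induction, $|\gamma_i|\le3/(\mu p)$ at all iterates. For large $p$, it follows that $K^*=\emptyset$ and $\sum_i\gamma_i^2\le1$. Hence Lemma (5.1) realizes all these steps, and (3.2) holds with an absolute constant. The phase is finite by Theorem (4.3).

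By (8) and (16), a release step lowers $\varphi$ by at least $\mu\alpha\Lambda\ge\mu^2p^2\alpha^2$. Therefore

$$\sum_{\text{release}}\alpha_k^2\le\frac9{2\mu^2p^2}.\tag{17}$$

In a curved step, $D=s+E>2$ and $\gamma_i(\alpha)^-\le(1-\alpha)\gamma_i^-+\alpha^2$. Expanding the squares gives

$$\varphi(\alpha)\le\varphi(0)-\alpha D+5\alpha^2+pA\alpha^2+\tfrac12p^3\alpha^4.$$

Every $\alpha\le1/(2Ap)$ therefore satisfies (8). The accepted steplength consequently obeys $p\alpha\ge\vartheta$, where $\vartheta=\beta/(2A)$.

Let $S_r$ and $S_c$ be the sums of the steplengths of the release steps and the curved steps. Then $\frac12\le S_r+S_c<\frac32$. A release step changes $\Gamma$ by $-\alpha\Gamma+\alpha$, and a curved step changes it by $-\alpha\Gamma-p\alpha^2$. Adding these changes and using (15), we get

$$S_r=\Gamma_{\rm final}+\sum_k\alpha_k\Gamma_k+p\sum_{\text{curved}}\alpha_k^2\ \ge\ \vartheta S_c-8/\sqrt p.$$

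Thus $S_r\ge\vartheta/4$ for large $p$. By (17) and the Cauchy–Schwarz inequality, there are at least $\mu^2\vartheta^2p^2/72$ release steps. ∎

**(5.3) Theorem:** *There is an absolute constant $M_0$ such that, for $M\ge M_0$ and large $m$,*

$$N_C(m)\gtrsim m^{2/3},\qquad N_I(m)\gtrsim m^{7/3}\log m.$$

*Both bounds are attained on problems of the form (14), with suitably chosen matrices $B_k$.*

**Proof:** For (C), take $p=\lfloor m^{1/3}\rfloor$ and $|G_i|=p^2$, start at $s=3$, and apply Lemma (5.2).

For (I), take $a=\lfloor(m/2)^{1/3}\rfloor$, $p=a^2$ and $|G_i|=a$. There are $a^3$ brakes and at least $m/2$ pumps. Call a brake *charged* if its parameter equals $a^3$. Once $k\ge\sqrt m$, rule (I) cannot reduce such a parameter. If all brakes are charged, every group has total parameter $a^4=p^2$.

The run consists of cycles. Each begins with $|s|=4$, $g=0$ and $\|z\|_\infty\le1$, and with $v$ vanishing except possibly at the pump used last. By symmetry, we describe only the case $s=4$.

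*a) Reset.* Take $d_s=-1$. Take either $u=0$ or, in order to charge a brake $l$, the single nonzero multiplier $u_l=\sqrt{2a^3/m}\le1$. Here $q=4$, so the second choice gives $r_l=a^3$. All constraints vanish along the step, hence $\varphi(\alpha)=\frac12(4-\alpha)^2$ and $\alpha=1$ is accepted. Now $s=3$ and $v=u$.

*b) Slow phase.* If all brakes were charged in earlier cycles, then $v=0$ and we apply Lemma (5.2). Otherwise this part is omitted. In either case, $\frac32<s\le3$.

*c) Violating a pump.* Select a pump $j$. Let $\hat r$ be its current parameter, and put $\zeta=(2\hat r)^{-1/4}$. Take $u=0$ and

$$d_s=1-s,\quad d_{Y_i}=-\gamma_i,\quad d_{z_j}=\pm\zeta\ \text{ with }z_jd_{z_j}\le0,\quad d_{y_j}=2z_jd_{z_j}.$$

Then $q=s(s-1)\ge\frac34$. No parameter increases. Indeed, $v\ne0$ only if a brake has just been charged, and in that case $q=6$ and all brakes vanish along the step. We have $\varphi(0)=\frac12(s^2+E)$ and $D=s(s-1)+E$, so

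$$\varphi(1)\le\tfrac12+\tfrac12\hat r\zeta^4=\tfrac34\le\tfrac12s=\varphi(0)-\tfrac12D.$$

The unit step is accepted. Now $s=1$, $v=0$ and $g_j=-\zeta^2$, and all other constraints vanish.

*d) Pumping.* Take $d_s=-5$, $d_{y_j}=\zeta^2$ and the single nonzero multiplier $u_j=t$. Then $q=5+t\zeta^2$. If $2H\hat r\le m/3$, we can choose $t\in(0,1]$ with $2mt^2/q=2H\hat r$. Rule (I) gives $r_j=2H\hat r$ and thus $E=H$. It follows that

$$\varphi(0)=\tfrac12+\tfrac12H,\qquad D=5+H-t\zeta^2,\qquad\varphi(1)=8.$$

Since $(\frac12-\mu)H=14$, the unit step is accepted. We arrive at $s=-4$ and $g=0$, which completes the cycle.

Lemma (5.1) realizes the steps a), c) and d), and (3.2) holds with an absolute constant. In every iteration, $|d_s|>\frac12>\varepsilon$.

The next reset raises $r_j$ at most to $2mt^2/4\le3H\hat r$. One use of a pump therefore multiplies its parameter by at most $3H$. Each pump can be used at least $\lfloor\log(m/3)/\log(3H)\rfloor$ times, so there are $\gtrsim m\log m$ cycles. Charge no brake in the first $\lceil\sqrt m\,\rceil$ cycles, and charge one in each of the next $a^3$ cycles. Each of the remaining $\gtrsim m\log m$ cycles contains $\gtrsim p^2\gtrsim m^{4/3}$ iterations. ∎

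For equalities, no special matrices are required.

**(5.4) Theorem:** *There is an absolute constant $M_0$ such that, for $M\ge M_0$ and large $m$,*

$$N_C^=(m)\gtrsim m^{1/2},\qquad N_I^=(m)\gtrsim m^2\log m.$$

*Both bounds are attained with $B_k=I$ for all $k$.*

**Proof:** Let $m_0=m$ for (C) and $m_0=\lfloor m/2\rfloor$ for (I). In the variables $s,y_0,\dots,y_m$, consider the equality constraints

$$g_j=y_j+y_0-h(s)\quad(j\le m_0,\ \text{brakes}),\qquad g_j=y_j-h_j(s)\quad(j>m_0,\ \text{pumps}),$$

and the objective $f=F(s)+\sum_ja_j(s)g_j$. The variable $s$ will increase in every step. We define $F,h,h_j,a_j$ from left to right, never changing them at a point that has already been evaluated.

*The slow phase.* Suppose that $g=0$ and $v=0$, and translate the current value of $s$ to zero. Assume that the brake parameters cannot decrease, and let $R$ be their sum. Continue the functions by

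$$F'=-1,\qquad a_j=0,\qquad h_j'=0,\qquad h'(s)=\tfrac16\min(s,6-s)_+.$$

The pumps remain zero, and the brakes have a common value $\gamma$. With $\chi=m_0/(m_0+1)$, the subproblem has the solution

$$d_s=\frac{1+\chi h'\gamma}{1+\chi h'^2},\qquad u_j=d_{y_j}=\frac{h'd_s-\gamma}{m_0+1}\quad(j\le m_0),\qquad d_{y_0}=\sum_{j\le m_0}u_j.$$

Note that $|h'|\le\frac12$. If $|\gamma|\le\frac14$, then $\frac12\le d_s\le2$ and $|u_j|\le1/m_0$. As long as this holds, we also have $|v_j|\le1/m_0$, so that neither rule raises a parameter when $m$ is large.

A step from $s<6$ ends at $s<8$. The decrease of the line search function then implies $\frac12R\gamma^2\le8+|\gamma|$. By induction,

$$|\gamma|\le5/\sqrt R\le\tfrac14$$

up to and including the first iterate with $s\ge6$.

Consider the steps that start at $s<1$, and let $\sigma_k$ be their displacements in $s$. These steps stay in $[0,3]$, so $\gamma_{k+1}=(1-\alpha_k)\gamma_k-\sigma_k^2/12$. We also have $1\le\sum\sigma_k\le3$ and $\sum\alpha_k\le6$. Summation gives $\sum\sigma_k^2\lesssim R^{-1/2}$. By the Cauchy–Schwarz inequality, there are $\gtrsim\sqrt R$ such steps. With $R=m$, this proves the assertion for (C).

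By Theorem (4.3), an iterate with $6\le s<8$ is reached. There $h'=0$ and $d_s=1$, and (5) gives

$$\varphi(0)-\tfrac12D=F(s)-\tfrac12+\tfrac12\chi\gamma^2>F(s)-1=\varphi(1).$$

The unit step is accepted and makes $\gamma=0$. One further unit step makes $v=0$. The slow phase ends at this point. It has $8\le s<10$, and no point to its right has been evaluated.

*The cycles for (I).* Call $s$ a *node* if $F'(s)=-1$ and $h'(s)=h_j'(s)=a_j'(s)=0$ for all $j$. At a node where the brakes vanish, the subproblem gives

$$d_s=1,\qquad d_{y_0}=0,\qquad d_{y_j}=-g_j,\qquad u_j=a_j-g_j,\qquad q=1+\|g\|^2.$$

By cubic Hermite interpolation, we can make $s+1$ a node with any prescribed function values. Values not mentioned below are kept unchanged. A cycle begins at a node with $F=0$ and $g=0$. At this node, either all $a_j$ vanish, or $a_l=1$ for a single brake $l$ and the others vanish.

a) At the next node, put $F=-1$ and all $a_j=0$. The constraints vanish along the step, and $\alpha=1$ is accepted. If $a_l=1$ at the start of the cycle, the brake $l$ is charged to $r_l=2m$.

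b) If all brakes were charged in earlier cycles, insert a slow phase. In either case, we are now at a node with $g=0$ and $F\ge-11$.

c) Select a pump $j$ with current parameter $\hat r\le m/(4H)$. Put $\zeta=(4\hat r)^{-1/2}\le\frac12$, and define $t\in(0,1]$ by $2mt^2=4H\hat r(1+\zeta^2)$. At the next node, lower $F$ by one, raise $h_j$ by $\zeta$, and put $a_j=t-\zeta$. In this step $u=0$, $q=D=1$, and no parameter increases. Moreover,

$$\varphi(1)-\varphi(0)\le-1-(t-\zeta)\zeta+\tfrac12\hat r\zeta^2\le-1+\tfrac14+\tfrac18.$$

The unit step is accepted.

d) Now $v=0$, $g_j=-\zeta$ and $u_j=t$. Rule (I) gives $r_j=4H\hat r$ and $E=H$. At the next node, put $F=0$ and give the functions $a_i$ the values required for the next cycle. Then

$$\varphi(0)\ge-13+\tfrac12H,\qquad D=1+\zeta^2-2t\zeta+H\le2+H,\qquad\varphi(1)=0.$$

The unit step is accepted and completes the cycle.

On every segment, at most two of the $a_j$ are nonzero. The functions $F,a_j,g_j$, and the first and piecewise second derivatives of $F,h,h_j,a_j$, are bounded there by absolute constants. Thus (3.2) holds with an absolute $M$, and $d_s\ge\frac12>\varepsilon$ throughout.

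The next step a) raises $r_j$ at most to $2mt^2\le5H\hat r$. Hence there are $\gtrsim m\log m$ cycles. Charge no brake in the first $\lceil\sqrt{2m}\,\rceil$ cycles, so that the value $2m$ is not reduced afterwards. Charge the brakes in the next $m_0$ cycles. Each later cycle has $R=2mm_0$ and therefore contains $\gtrsim m$ iterations. ∎

Together with Corollary (4.4), the last two theorems give the table in Section 1.

**(5.5) Corollary:** *Fix the constants (7) and a sufficiently large $M$ in (3.2). As $m\to\infty$,*

$$N_I(m)=\Theta(m^{7/3}\log m),\qquad N_I^=(m)=\Theta(m^2\log m),$$

$$N_C(m)=\Theta(m^{2/3}),\qquad N_C^=(m)=\Theta(m^{1/2}).$$

## 6. A line search function without dependence on m

The examples exploit two properties of (4). The total weight $\sum_jr_j$ grows with $m$, and the weights can be raised one at a time. Both properties disappear if we prescribe only the total weight $R$ and distribute it in the least favourable way. The maximum of $\sum_jr_jc_j^2$ over $r\ge0$ with $\sum_jr_j=R$ is $R\|c\|_\infty^2$. We therefore define

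$$\Phi_R(x,v)=\min_{c\in\mathcal C(x)}\big\{f(x)-v^Tc+\tfrac12R\|c\|_\infty^2\big\}.\tag{18}$$

Augmented Lagrangians with general augmenting functions are known from duality theory, cf. Rockafellar and Wets [8], and Rückmann and Shapiro [9] for semi-infinite problems. Maximum norm penalties in linearization methods go back to Pshenichnyi [7]. Bonnans [1] studied unit steps for a different non-differentiable augmented Lagrangian. What we add is an iteration bound for the primal-dual line search with (18).

The function (18) is evaluated by minimizing the convex piecewise quadratic function

$$f(x)-\sum_{j\le m_e}v_jg_j(x)-\sum_{j>m_e}v_j\min(g_j(x),t)+\tfrac12Rt^2$$

over all $t$ not smaller than the largest constraint violation. From the optimal $t$ we obtain a minimizer $c$ of (18). It has $c_j=\min(g_j(x),t)$ for the inequalities in $J^*$ and $c_j=0$ on $K^*$. It satisfies $\|c\|_\infty=t$ and $|c_j|\le|g_j(x)|$.

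The *modified algorithm* is Algorithm (3.1) with $\Phi_{R_k}$ in place of $\phi_{r^{(k)}}$, where

$$R_0=1,\qquad R_k=\max\Big(R_{k-1},\ \frac{2\|u_k-v_k\|_1^2}{\theta_kq_k}\Big),\tag{19}$$

and with $D$ in (8) replaced by

$$\Delta=q+(1+\theta)(u-v)^Tc+\theta Rt^2.$$

**(6.1) Theorem:** *Under Assumption (3.2), the modified algorithm stops after at most $C\varepsilon^{-2}\log(1/\varepsilon)$ iterations. The constant $C$ depends only on $M,\eta,\mu,\beta$ and $\bar\delta$.*

**Proof:** In this proof, the implied constants do not depend on $\varepsilon$. By (19), $|(u-v)^Tc|\le\sqrt{\theta qRt^2/2}$. As in Lemma (4.1), it follows that

$$\Delta\ge\tfrac14(q+\theta Rt^2).\tag{20}$$

Let $0<\alpha\le1$ with $\alpha\|d\|\le\eta/M$. Let $e_0$ and $e_j$, $j\in J^*$, be the remainders of the linear expansions of $f$ and $g_j$ from $x$ to $x+\alpha d$. Put $e_j=0$ on $K^*$ and $e=(e_1,\dots,e_m)^T$. Then

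$$(1-\theta\alpha)c+e\in\mathcal C(x+\alpha d).$$

On $J^*$ this follows from $g_j(x+\alpha d)=(1-\theta\alpha)g_j(x)+\alpha w_j+e_j$, and on $K^*$ from $g_j(x+\alpha d)\ge0$. This choice corresponds to moving the slack variables along with $x$, as in [5]. Inserting it into (18) and using (3), we obtain

$$
\begin{aligned}
\varphi(\alpha)-\varphi(0)\le{}&-\alpha\Delta+\theta\alpha^2(u-v)^Tc+\tfrac12\theta^2\alpha^2Rt^2+e_0-(v+\alpha(u-v))^Te\\
&+(1-\theta\alpha)Rt\|e\|_\infty+\tfrac12R\|e\|_\infty^2.
\end{aligned}\tag{21}
$$

Both $|e_0|$ and $\|e\|_\infty$ are at most $M\alpha^2\|d\|^2/2$. Put $\sigma=\alpha\|d\|\sqrt R$. By (20), the terms following $-\alpha\Delta$ are together $\lesssim(\alpha+\sigma+\sigma^2)\,\alpha\Delta$. A trial step is therefore accepted whenever $\alpha$ and $\sigma$ are below a suitable constant. Since $R\ge1$, this also ensures $\alpha\|d\|\le\eta/M$. Hence

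$$\alpha_k\gtrsim\min\Big(1,\ \frac1{\|d_k\|\sqrt{R_k}}\Big).\tag{22}$$

Before termination, $R_k\lesssim\varepsilon^{-2}$, and consequently $\alpha_k\|d_k\|^2\gtrsim\varepsilon^2$.

The function $\Psi=\Phi_R+1+M+M^2$ satisfies $1+\frac12Rt^2\le\Psi\lesssim1+Rt^2$. Each line search lowers $\log\Psi$ by at least

$$\frac{\mu\alpha\Delta}{\Psi}\gtrsim\alpha\,\frac{\|d\|^2+Rt^2}{1+Rt^2}\gtrsim\alpha\|d\|^2\gtrsim\varepsilon^2.$$

By (18), an update of $R$ raises $\log\Psi$ by at most $\log(R_k/R_{k-1})$. These increases sum to $\lesssim\log(1/\varepsilon)$. Since $\Psi\lesssim1$ initially and $\Psi\ge1$ always, the assertion follows. ∎

The augmented Lagrangian was introduced in [10] in order to admit unit steps near a solution. The modified function retains this property in the following form.

**(6.2) Theorem:** *Let the problem functions be twice continuously differentiable. Consider an infinite run of the modified algorithm without stopping test, which satisfies (3.2) and $d_k\ne0$. Assume that $(x_k,u_k)\to(x^*,u^*)$ and $d_k\to0$, that $\delta_k=0$ and $\|d_{k+1}\|\le\|d_k\|$ for large $k$, and that*

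$$d_k^T\big(\nabla^2_{xx}L(x^*,u^*)-B_k\big)d_k\le o(\|d_k\|^2).$$

*Then $\alpha_k=1$ for all large $k$.*

**Proof:** By (19),

$$R_k\|d_k\|^2\lesssim\|d_k\|^2+\max_{i\le k}\|u_i-v_i\|_1^2\,\frac{\|d_k\|^2}{\|d_i\|^2}.$$

The ratios $\|d_k\|/\|d_i\|$, $i\le k$, are bounded. By (22), the $\alpha_k$ are therefore bounded away from zero, and hence $v_k\to u^*$. For each fixed $i$, the ratio tends to zero as $k\to\infty$. The same estimate now shows that $R_k\|d_k\|^2\to0$.

For large $k$ we have $\|d\|\le\eta/M$, so that $u_j=0$ on $K^*$. Inequality (21) with $\alpha=\theta=1$ gives

$$\varphi(1)-\varphi(0)+\tfrac12\Delta\le-\tfrac12q+e_0-u^Te+\tfrac18M^2R\|d\|^4.$$

Here $e_0-u^Te=\frac12d^T\nabla^2_{xx}L(x^*,u^*)d+o(\|d\|^2)$, so the right-hand side is at most $o(\|d\|^2)$. By (20), it is eventually smaller than $(\frac12-\mu)\Delta$. ∎

## 7. Further comments

Theorem (4.3) explains the exponents. Rule (I) permits a total penalty of order $m^2$, and it permits of order $m\log m$ separate increases by a constant factor. Each increase can be followed by $R^{1/2}$ iterations for equalities and $R^{2/3}$ iterations for inequalities, up to constant factors.

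The results describe the worst case and do not contradict the good practical performance of the method. In the examples, $n$ is of order $m$, and the matrices are not generated by a quasi-Newton recursion. For general constraints and $B_k=I$, we have shown only that the worst case lies between the orders $m^2\log m$ and $m^{7/3}\log m$. No sharpness is claimed with respect to $\varepsilon$.

SNOPT [4] and OpenSQP [6] also use individual penalty parameters. Their least-norm update need not satisfy (6), and their line search includes slack variables, so our theorems do not cover them. The modified algorithm of Section 6 has not been tested numerically.

## References

[1] Bonnans, J.F.: *Asymptotic admissibility of the unit stepsize in exact penalty methods*. SIAM J. Control Optim. 27, 631–641 (1989)

[2] Curtis, F.E., O'Neill, M.J., Robinson, D.P.: *Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization*. arXiv:2112.14799

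[3] Facchinei, F., Kungurtsev, V., Lampariello, L., Scutari, G.: *Ghost penalties in nonconvex constrained optimization: Diminishing stepsizes and iteration complexity*. arXiv:1709.03384

[4] Gill, P.E., Murray, W., Saunders, M.A.: *SNOPT: An SQP algorithm for large-scale constrained optimization*. SIAM Review 47, 99–131 (2005)

[5] Gill, P.E., Murray, W., Saunders, M.A., Wright, M.H.: *Some theoretical properties of an augmented Lagrangian merit function*. In: *Advances in optimization and parallel computing* (P.M. Pardalos, ed.). Amsterdam: North-Holland, 1992

[6] Joshy, A.J., Hwang, J.T.: *OpenSQP: A reconfigurable open-source SQP algorithm in Python for nonlinear optimization*. arXiv:2512.05392

[7] Pshenichnyi, B.N.: *The linearization method for constrained optimization*. Berlin: Springer, 1994

[8] Rockafellar, R.T., Wets, R.J.-B.: *Variational analysis*. Berlin: Springer, 1998

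[9] Rückmann, J.-J., Shapiro, A.: *Augmented Lagrangians in semi-infinite programming*. Math. Programming 116, 499–512 (2009)

[10] Schittkowski, K.: *The nonlinear programming method of Wilson, Han, and Powell with an augmented Lagrangian type line search function. Part 1: Convergence analysis*. Numer. Math. 38, 83–114 (1981)

[11] Schittkowski, K.: *On the convergence of a sequential quadratic programming method with an augmented Lagrangian line search function*. Technical Report SOL 82-4, Systems Optimization Laboratory, Stanford University, 1982

[12] Schittkowski, K.: *NLPQL: A FORTRAN subroutine solving constrained nonlinear programming problems*. Ann. Oper. Res. 5, 485–500 (1985/86)

[13] Schittkowski, K.: *An active set strategy for solving optimization problems with up to 200,000,000 nonlinear constraints*. Appl. Numer. Math. 59, 2999–3007 (2009)

[14] Zhou, J.L., Tits, A.L.: *An SQP algorithm for finely discretized SIP problems and other problems with many constraints*. Technical Report TR 92-125, Institute for Systems Research, University of Maryland, 1992
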